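\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thme}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\nn}{\mathbf n}
\newcommand{\kk}{\mathbf k}
\newcommand{\ii}{\mathrm i}

\title{A Sharp Update Law for Superexponential Performance-Barriers in Multidimensional Reaction-Diffusion PDEs\\ with Randomly Perturbed Reactivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sample-and-hold updates are needed to keep a reaction-diffusion PDE in dimension $d\ge2$ below a superexponential performance-barrier. The plant is linear, smooth, exactly known and free of disturbances, and each update selects a spatial profile on a patch of a Robin boundary. The barrier is $Me^{-\Phi(t)}$, where $M$ is an unspecified constant and $\Phi'=\Phi^{\gamma+o(1)}$ with $0<\gamma\le1$. We prove that every nonzero trajectory below the barrier uses at least
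\[
(1-o(1))\,\frac{\ln\ln\Phi(t)}{\ln(2/\gamma)}
\]
updates by time $t$, whatever the triggering mechanism and however large the inputs. If the patch and a nominal reaction coefficient are analytic near one point, this count is attained for almost every perturbation of the coefficient by an explicit, arbitrarily small, smooth random Fourier series. The controller is linear, uses a fixed schedule, and needs only one noise-free boundary measurement. For these plants, Gaussian decay costs asymptotically $\log_4\ln t$ updates, and sampling with period $h$ can enforce the decay $\exp(-\exp(b^{t/h}))$ for $1<b<2$ but not for $b>2$.
\end{abstract}

\section{Introduction}

\subsection{The State of the Art}

Event-triggered control (ETC) aims to meet a performance specification with few changes of the control input. For one-dimensional reaction-diffusion PDEs, sampled-data and event-triggered boundary controllers are developed in \cite{KK,EKK}, and \cite{BBELL} treats abstract infinite-dimensional systems. In \cite{RDCK}, Rathnayake, Diagne, Cort\'es and Krstic bring to PDEs the \emph{performance-barrier} approach of Ong and Cort\'es \cite{OC}. They require only that a Lyapunov function stay below a prescribed decaying signal, and their simulations show that this freedom saves many updates. An observer-based version for hyperbolic systems appears in \cite{SD}.

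The results of \cite{RDCK} compare one triggering mechanism with another. They leave open how many updates a given barrier requires when both the mechanism and the feedback law are free. For ODEs, \cite{GM} computes the average inter-event time of a given periodic event-trigger, and \cite{AH} proves a limitation on all event-triggered strategies for an $\ell_2$-gain criterion. We know of no published sharp update count for PDEs in several space dimensions.

In several dimensions an update selects a function on the actuator, so one update may act on many modes. For \emph{in-domain} actuators, this is quantified by the spectral inequality for sums of eigenfunctions \cite{LR,JL}. In \cite{PWX}, the authors obtain every exponential rate with periodic impulses. Time-optimal sampled-data control is studied in \cite{WYZ}. In \cite{BM}, null controllability is proved with impulses whose gaps shrink at most geometrically. These are the works closest to ours. They do not determine how many updates a decay profile requires.

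For \emph{boundary} actuators there is a further obstacle. The corresponding spectral inequality is false in general, since on a ball distinct eigenfunctions have proportional boundary traces (see, e.g., \cite{CLL}). Linear independence of the boundary data of the unstable eigenfunctions is a hypothesis in \cite{Barbu}.

\subsection{Contributions}

We consider the Robin-actuated plant of \cite{RDCK}, with its spatially varying reaction coefficient, on a smooth domain of dimension $d\ge2$. The model is exact and undisturbed. The barriers are $Me^{-\Phi(t)}$ with $\Phi'=\Phi^{\gamma+o(1)}$, $0<\gamma\le1$, and $M$ unrestricted. They include $e^{-t^p}$ with $p>1$, as well as doubly and triply exponential decay. Let $N(t)$ be the number of updates in $(0,t]$.

Our first contribution is a lower bound. For every smooth reaction coefficient, every nonzero trajectory below the barrier satisfies $N(t)\ge(1-o(1))\ln\ln\Phi(t)/\ln(2/\gamma)$ (Theorem \ref{T1}). The bound concerns individual trajectories. It therefore covers continuous-time event-triggered, periodic event-triggered and self-triggered control alike. The reason for it is that an update takes time to reach the interior of the domain. As a result, it can at most square the logarithmic size of the state, up to a factor involving the dwell-time.

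Our second contribution is a design that attains this count whenever the boundary traces of eigenfunctions satisfy a quantitative independence condition (Theorem \ref{T2}). It adapts the Lebeau--Robbiano idea of alternating cancellation and dissipation \cite{LR}, with both performed during a single hold.

Our third contribution is to verify that condition almost surely under a small smooth random perturbation of the reaction coefficient, provided the nominal plant is analytic near one point of the actuator. This gives the sharp law (Theorem \ref{T3}). The verification uses oscillating boundary layers, as in boundary determination for inverse problems \cite{KV}. It makes a transversality argument in the spirit of \cite{Uhl} quantitative through the net method for rectangular random matrices \cite{LPRT}.

\subsection{Organization}
Section 2 describes the plant and the barriers. Section 3 contains the lower bound, the design and the sharp law. Section 4 gives examples, and Section 5 concludes.

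\subsection{Notation}
We write $u[t]=u(\cdot,t)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and a subscript indicates another set of integration. The outward unit normal is $\nn$, and $\mu^+=\max\{\mu,0\}$. Positive constants $c,C$ may change from line to line.

\section{Sample-and-Hold Control and Performance-Barriers}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, connected and smooth, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. Consider
\begin{align}
u_t&=\Delta u+\lambda(x)u&&\text{in }\Omega,\label{pde}\\
\partial_\nn u+qu&=\mathbf 1_\Gamma U(x,t)&&\text{on }\partial\Omega,\label{bc}
\end{align}
with $q\in\mathbb R$, $\lambda\in C^\infty(\overline\Omega;\mathbb R)$ and $u[0]\in L^2(\Omega)$. A constant diffusivity can be removed by rescaling time.

Let $A=-\Delta-\lambda$ with the homogeneous Robin condition. It has eigenvalues $\mu_1\le\mu_2\le\cdots$ and real orthonormal eigenfunctions $\phi_k$. We denote by $E_\nu$ the span of the $\phi_k$ with $\mu_k\le\nu$, by $\Pi_\nu$ the orthogonal projector onto $E_\nu$, and by $T:H^1(\Omega)\to L^2(\Gamma)$ the trace.

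The input is held between event times $0=t_0<t_1<\cdots$:
\[
U[t]=U_j\in L^2(\Gamma),\qquad t\in[t_j,t_{j+1}).
\]
Zeno behavior is excluded: either $t_j\to\infty$, or there is a last event $t_j$ and we put $t_{j+1}=\infty$. The dwell-times are $h_j=t_{j+1}-t_j$, and $N(t)=\#\{j\ge1:t_j\le t\}$.

By standard variational theory there is a unique weak solution $u\in C^0([0,\infty);L^2(\Omega))$. Its modes $u_k(t)=\langle u[t],\phi_k\rangle$ obey
\begin{equation}\label{modes}
\dot u_k=-\mu_ku_k+\langle U_j,T\phi_k\rangle_\Gamma\quad\text{on }(t_j,t_{j+1}).
\end{equation}
Since $\|Te^{-sA}\|\le Cs^{-1/2}e^{Cs}$, we also have
\begin{equation}\label{iss}
\|u[t_j+s]-e^{-sA}u[t_j]\|\le Ce^{Cs}\|U_j\|_\Gamma,\qquad 0\le s\le h_j.
\end{equation}

\begin{ass}\label{A1}
The function $\Phi\in C^1([0,\infty))$ is nonnegative, strictly increasing and unbounded, and
\[
\lim_{t\to\infty}\frac{\ln\Phi'(t)}{\ln\Phi(t)}=\gamma\in(0,1].
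\]
\end{ass}

Integrating $dt=d\Phi/\Phi'$ gives
\begin{equation}\label{tphi}
1+t\le\Phi(t)^{1-\gamma+o(1)}\qquad(t\to\infty).
\end{equation}
A controller \emph{enforces the barrier} $\Phi$ if there is an $M$ such that
\begin{equation}\label{barrier}
\|u[t]\|\le Me^{-\Phi(t)}\|u[0]\|\qquad\text{for all }t\ge0
\end{equation}
and all initial conditions.

\section{The Minimal Number of Control Updates}

\subsection{Preliminaries}

Besides textbook elliptic and parabolic theory, we use two published results.

\begin{itemize}
\item \emph{Interior spectral inequality.} For every ball $\omega\subset\Omega$ there is a $C$ such that
\begin{equation}\label{interior}
\|\phi\|\le Ce^{C\sqrt\nu}\|\phi\|_\omega,\qquad\phi\in E_\nu,\ \nu\ge1.
\end{equation}
Theorem 1 of \cite{BM} proves this for $-\varrho^{-1}\operatorname{div}(\varrho\nabla\,\cdot)$ with the Neumann condition and a positive Lipschitz density $\varrho$. The ground state $\phi_1$ can be taken smooth and positive on $\overline\Omega$, and $\phi_1^{-1}(A-\mu_1)\phi_1$ is such an operator with $\varrho=\phi_1^2$.

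\item \emph{Cost of null controls} \cite{FGGP}. Let $\widetilde\Omega$ be bounded, connected and smooth, let $\widetilde\omega\subset\widetilde\Omega$ be a ball, and let $\widetilde\lambda$ be bounded. For $0<\tau\le1$, every initial state $z[0]\in L^2(\widetilde\Omega)$ of
\[
z_t=\Delta z+\widetilde\lambda z+\mathbf 1_{\widetilde\omega}f,\qquad\partial_\nn z+qz=0,
\]
is driven to zero at time $\tau$ by some $f$ with $\|f\|_{L^2}\le e^{C/\tau}\|z[0]\|_{\widetilde\Omega}$. The constant depends only on $\widetilde\Omega,\widetilde\omega,q$ and a bound on $\|\widetilde\lambda\|_\infty$.
\end{itemize}

We also use two elementary inequalities. First,
\begin{equation}\label{elem}
\int_0^\delta e^{-\mu s}\,ds\ge\frac1{\delta^{-1}+\mu^+},\qquad\delta>0,\ \mu\in\mathbb R.
\end{equation}
Second, let $I$ be an interval containing points $z_1,\dots,z_n$ at mutual distances at least $|I|/H$, where $H\ge1$. Lagrange interpolation gives, for real $f\in C^n(I)$,
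\begin{equation}\label{lagr}
\sup_I|f|\le nH^n\max_i|f(z_i)|+|I|^n\sup_I|f^{(n)}|.
\end{equation}

\subsection{A Lower Bound for Every Triggering Mechanism}

Fix concentric balls $\omega\Subset\omega_0\Subset\Omega$. Lemma \ref{L1} says that an update is felt slowly in $\omega$. Lemma \ref{L2} turns this into a limit on what one update can achieve.

\begin{lemm}\label{L1}
There are $c\in(0,1]$ and $C$ with the following property. If $z\in C^0([0,1];L^2(\omega_0))$ solves \eqref{pde} in distributions on $\omega_0\times(0,1)$ and $z[0]=0$, then
\[
\|z_t[t]\|_\omega\le Ce^{-c/t}\max_{0\le s\le1}\|z[s]\|_{\omega_0},\qquad0<t\le\tfrac12.
\]
\end{lemm}

\begin{proof}
Normalize the maximum to one and extend $z$ by zero to $t<0$. The extension still solves \eqref{pde}. By interior regularity it is smooth, with uniform bounds on its derivatives on compact subsets of $\omega_0\times(-1,1)$. Take $\chi\in C_c^\infty(\omega_0)$ equal to one near $\overline\omega$. Then $(\partial_t-\Delta-\lambda)(\chi z_t)$ is uniformly bounded for $t\le\frac12$ and is supported at a positive distance from $\omega$. Since $\chi z_t$ vanishes at $t=0$, comparison with the heat kernel of $\mathbb R^d$ gives the claim.
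\end{proof}

By \eqref{modes}, the time derivative evolves freely between events:
\[
u_t[t]=e^{-(t-t_j)A}v_j\ \text{ on }(t_j,t_{j+1}),\qquad v_j=\sum_k\dot u_k(t_j^+)\phi_k.
\]
The series $v_j$ need not converge in $L^2$, but we use only $\Pi_\nu v_j$ and $e^{-sA}v_j$ with $s>0$. Call the index $j$ \emph{$L$-regular} if
\[
h_j\ge1/L\qquad\text{and}\qquad\|\Pi_{L^2}v_j\|\ge e^{-L}.
\]
This property persists when $L$ increases.

\begin{lemm}\label{L2}
There are $C_*,L_*\ge2$, depending only on the plant, with the following property. Suppose that $\|u[t]\|\le1$ for all $t$, that $j$ is $L$-regular with $L\ge L_*$, and that $t_{j+1}<\infty$. Then for some $n\ge1$ we have $t_{j+n}\le t_{j+1}+1/L$, and $j+n$ is $\widehat L$-regular with
\[
\widehat L=2^{n-1}C_*L^2(1+h_j).
\]
\end{lemm}

\begin{proof}
Let $[t,t+\delta]\subset[t_i,t_{i+1}]$ with $\delta\le1$. From $\|u[t+\delta]-u[t]\|\le2$ and \eqref{elem},
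\[
\sum_k\frac{\dot u_k(t^+)^2}{(\delta^{-1}+\mu_k^+)^2}\le4.
\]
Apply this at the end and at the start of the holding interval. For $\delta\le\min\{1,h_i\}$, $s\ge\delta$ and $\nu>0$ we get
\begin{equation}\label{tail}
\|u_t[t_{i+1}^-]\|\le C\delta^{-1},\qquad\|(I-\Pi_\nu)e^{-sA}v_i\|\le C\delta^{-1}e^{-\nu s/2},
\end{equation}
where the first bound requires $t_{i+1}<\infty$.

\emph{Step 1: the motion is visible in $\omega$.} Let $s\ge1/L$ and $R\ge1$. Using \eqref{interior} and \eqref{tail} with $\nu=RL^2$ and $\delta=1/L$, we obtain
\[
\|e^{-sA}v_j\|_\omega\ge C^{-1}e^{-C\sqrt R\,L-L-L^2s}-CLe^{-RL^2s/2}.
\]
Fix $R$ with $R/2\ge C\sqrt R+3$. Since $L^2s\ge L$, the right side is at least $e^{-RL^2s}$ when $L_*$ is large. Hence, with $L'=RL^2(1+h_j)$,
\[
\|e^{-sA}v_j\|_\omega\ge e^{-L'},\qquad h_j\le s\le h_j+1.
\]

\emph{Step 2: later updates cannot remove it at once.} Let $\bar u$ be the solution obtained by holding $U_j$ forever. Then $\bar u_t[t]=e^{-(t-t_j)A}v_j$. By \eqref{tail}, both $\bar u_t$ and $u-\bar u$ have norm at most $CL$ on $[t_{j+1},t_{j+1}+1]$. Apply Lemma \ref{L1} to $u-\bar u$, starting at $t_{j+1}$. With $\tau=c/(2L')$, we get
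\begin{equation}\label{window}
\|u_t[t]\|_\omega\ge e^{-L'}-CLe^{-2L'}\ge\tfrac12e^{-L'},\qquad t_{j+1}<t\le t_{j+1}+\tau.
\end{equation}
This holds however many updates occur in the window.

\emph{Step 3: a new regular index.} Since there is no Zeno behavior, there is a first $n\ge1$ with $h_{j+n}\ge2^{-n}\tau$. Put $\delta=2^{-n}\tau$. Then $t_{j+n}+\delta\le t_{j+1}+\tau\le t_{j+1}+1/L$, and \eqref{window} gives $\|e^{-\delta A}v_{j+n}\|\ge\frac12e^{-L'}$. Let $\widehat L=4/\delta\ge16L'$. By \eqref{tail} with $\nu=\widehat L^2$,
\[
\|\Pi_{\widehat L^2}v_{j+n}\|\ge C^{-1}\big(\tfrac12e^{-L'}-C\widehat Le^{-2\widehat L}\big)\ge e^{-\widehat L}.
\]
This proves the lemma with $C_*=16R/c$.
\end{proof}

\begin{thme}[Results under arbitrary triggering]\label{T1}
Let Assumption \ref{A1} hold. Consider any Zeno-free sample-and-hold input and any solution of \eqref{pde},\eqref{bc} with $u[0]\ne0$ that satisfies \eqref{barrier} for some $M$. Then
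\[
\liminf_{t\to\infty}\frac{N(t)}{\ln\ln\Phi(t)}\ge\frac1{\ln(2/\gamma)}.
\]
\end{thme}

\begin{proof}
Scale the solution so that $\|u[t]\|\le e^{-\Phi(t)}$. It is not constant, so $v_{j_0}\ne0$ for some $j_0$. This index is $L_{j_0}$-regular for some $L_{j_0}\ge L_*$. As long as $h_i$ is finite, define
\begin{equation}\label{rec}
L_{i+1}=C_*L_i^2(1+h_i),\qquad i\ge j_0.
\end{equation}

Suppose that $j$ is $L_j$-regular and $t_j\le s\le t_{j+1}-1/L_j$. By \eqref{elem},
\[
2e^{-\Phi(s)}\ge\|\Pi_{L_j^2}(u[s+1/L_j]-u[s])\|\ge\frac{e^{-L_j-L_j^2s}}{L_j+L_j^2}.
\]
Therefore
\begin{equation}\label{force}
\Phi(s)\le CL_j^2(1+s).
\end{equation}
In view of \eqref{tphi}, this forces $t_{j+1}<\infty$, so Lemma \ref{L2} applies. Since $L_{i+1}\ge2L_i$, the index $j+n$ that it produces is $L_{j+n}$-regular. Repeating the argument yields an infinite chain of such indices.

Given $i\ge j_0$, let $j$ be the last index of the chain with $j\le i$, and put $s=t_{j+1}-1/L_j$. Then $t_{i+1}\le s+2/L_j$. As $i\to\infty$, \eqref{force} and \eqref{tphi} give $\Phi(s)\le L_j^{2/\gamma+o(1)}$.

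By Assumption \ref{A1}, $\Phi^{-\gamma/4}$ is Lipschitz for large times. Its value at $s$ is at least $L_j^{-1/2-o(1)}$, which is much larger than $1/L_j$. Hence $\Phi(t_{i+1})\le2\Phi(s)$ for large $i$. Using \eqref{tphi} again, we obtain
\[
\Phi(t_{i+1})\le L_i^{2/\gamma+o(1)},\qquad1+h_i\le L_i^{2(1-\gamma)/\gamma+o(1)}.
\]
Now \eqref{rec} gives $L_{i+1}\le L_i^{2/\gamma+o(1)}$, so $\ln\ln L_i\le(\ln(2/\gamma)+o(1))\,i$. For $t\in[t_i,t_{i+1})$ we have $N(t)=i$ and $\ln\ln\Phi(t)\le\ln\ln L_i+C$. The theorem follows.
\end{proof}

\subsection{A Matching Design}

The design uses the following property of the plant, which is verified in Section \ref{generic}:
\begin{equation}\label{S}
\forall\,\theta>\tfrac12\ \ \exists\,C_\theta:\qquad\|\phi\|\le C_\theta e^{\nu^\theta}\|T\phi\|_\Gamma\quad\text{for all }\nu\ge1,\ \phi\in E_\nu.
\end{equation}
Choose $b\in(1,2/\gamma)$ and $a\in(\gamma b,2)$. The controller is specified by a schedule and a feedback law.

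\begin{enumerate}
\item \emph{Event times.} Choose any $t_1>0$ and a large $t_2>t_1$. Writing $\Phi_j=\Phi(t_j)$, set
\begin{equation}\label{sched}
\Phi_{j+1}=\Phi_j^{\,b},\qquad\nu_j=\Phi_j^{\,a},\qquad j\ge2.
\end{equation}
\item \emph{Boundary input.} Put $U_0=0$. For $j\ge1$ put $U_j=\sum_{\mu_l\le\nu_{j+1}}\alpha_lT\phi_l$, where
\begin{equation}\label{law}
\sum_{\mu_l\le\nu_{j+1}}\langle T\phi_k,T\phi_l\rangle_\Gamma\,\alpha_l=-\frac{e^{-\mu_kh_j}u_k(t_j)}{\int_0^{h_j}e^{-\mu_ks}\,ds}\qquad\text{for }\mu_k\le\nu_{j+1}.
\end{equation}
\end{enumerate}

\begin{thme}[Results under the proposed design]\label{T2}
Let Assumption \ref{A1} and \eqref{S} hold. If $t_2$ is large enough, then:
\begin{enumerate}
\item[R1:] The controller \eqref{sched},\eqref{law} is well defined, $N(t)=\ln\ln\Phi(t)/\ln b+O(1)$, and for some $M$,
\[
\|u[t]\|+\|U[t]\|_\Gamma\le Me^{-\Phi(t)}\|u[0]\|,\qquad t\ge0.
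\]
\item[R2:] If $a$ and $b$ vary suitably with $j$, the same estimate holds with $N(t)=(1+o(1))\ln\ln\Phi(t)/\ln(2/\gamma)$.
\item[R3:] The estimates and counts in R1 and R2 are also achieved by controllers for which each $U_j$ is a bounded linear function of the single measurement $Tu[t_1]$.
\end{enumerate}
\end{thme}

\begin{proof}
Fix $\theta\in(\frac12,\frac1a)$. By \eqref{S}, the Gram matrix in \eqref{law} is at least $C_\theta^{-2}e^{-2\nu_{j+1}^\theta}$ times the identity. Together with \eqref{elem}, this gives
\begin{equation}\label{cost}
\|U_j\|_\Gamma\le C_\theta e^{\nu_{j+1}^\theta}(h_j^{-1}+\nu_{j+1})\|e^{-h_jA}u[t_j]\|.
\end{equation}
By \eqref{modes} and \eqref{law}, $\Pi_{\nu_j}u[t_j]=0$ for all $j\ge2$.

Let $j\ge2$, $X=\Phi_{j+1}$ and $\delta=(a/b-\gamma)/2>0$. The following estimates hold once $\Phi_j$ exceeds a fixed threshold. On $[t_j,t_{j+1}]$ we have $\Phi'\le X^{\gamma+\delta}=\nu_jX^{-\delta}$. Hence
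\[
\nu_j(t-t_j)\ge X^\delta(\Phi(t)-\Phi_j),\qquad\nu_jh_j\ge\tfrac12X^{1+\delta}.
\]
Moreover $\nu_{j+1}^\theta\le X$ and $h_j^{-1}+\nu_{j+1}\le2X^2$, while $h_j\le X$ by \eqref{tphi}. So \eqref{cost} gives
\[
\|U_j\|_\Gamma\le\exp\big(2X-\tfrac12X^{1+\delta}\big)\|u[t_j]\|.
\]
By \eqref{iss}, for $t\in[t_j,t_{j+1}]$,
\[
\|u[t]\|+\|U_j\|_\Gamma\le\big(e^{-\nu_j(t-t_j)}+e^{-2X}\big)\|u[t_j]\|.
\]
The bracket is at most $2e^{-(\Phi(t)-\Phi_j)}$ throughout the interval, and at most $e^{-(\Phi_{j+1}-\Phi_j)}$ at $t=t_{j+1}$. Induction proves the estimate in R1 for $t\ge t_2$. The interval $[0,t_2]$ affects only $M$. The count follows from \eqref{sched}.

For R2, take $\Phi_{j+1}=\Phi_j^{b_j}$ and $\nu_j=\Phi_j^{a_j}$, with each pair $(a_j,b_j)$ admissible. The argument above applies to the $j$th interval once $\Phi_j$ exceeds a threshold determined by $(a_j,b_j,a_{j+1})$. Choose a sequence of admissible pairs tending to $(2,2/\gamma)$. Keep each pair until $\Phi_j$ exceeds the thresholds for switching to the next pair and for using it. Then $b_j\to2/\gamma$, so $\ln\ln\Phi_j\sim j\ln(2/\gamma)$.

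For R3, let $R_\nu:L^2(\Gamma)\to E_\nu$ be the least-squares left inverse of $T|_{E_\nu}$. Since $u[t_1]=e^{-t_1A}u[0]$, property \eqref{S} with $\theta=\frac34$ gives
\[
\|R_\nu Tu[t_1]-u[t_1]\|=\|(R_\nu T-I)(I-\Pi_\nu)u[t_1]\|\le Ce^{\nu^{3/4}-\nu t_1/2}\|u[0]\|.
\]
The controller knows its past inputs. Thus, for any $\delta_j>0$, it can compute $\hat u_j$ with $\|\hat u_j-u[t_j]\|\le\delta_j\|u[0]\|$ by bounded linear operations on $Tu[t_1]$. Use $\hat u_j$ in \eqref{law}.

By superposition, the state and input are those of the state feedback plus one response for each estimation error. In the $j$th response, the state feedback annihilates $\Pi_{\nu_{j+2}}u[t_{j+2}]$, and the estimates above apply from then on. This response is therefore at most $M_j\delta_je^{-\Phi(t)}\|u[0]\|$, with $M_j$ independent of the tolerances. Choose $\delta_j=2^{-j}/M_j$.
\end{proof}

\subsection{The Sharp Law for Almost Every Perturbation}\label{generic}

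Let $Q$ be an open cube of side $\ell$ containing $\overline\Omega$. The functions $e_\kk(x)=\ell^{-d/2}(\cos+\sin)(2\pi\kk\cdot x/\ell)$, $\kk\in\mathbb Z^d$, form an orthonormal basis of $L^2(Q)$.

\begin{ass}\label{A2}
The boundary $\partial\Omega$ and a function $\lambda_0\in C^\infty(\overline\Omega;\mathbb R)$ are real analytic near some $x_0\in\Gamma$, and
\begin{equation}\label{random}
\lambda=\lambda_0+\sigma\sum_{\kk\in\mathbb Z^d}\xi_\kk e^{-\Psi(|\kk|+3)}e_\kk,\qquad\Psi(R)=e^{(\ln\ln R)^2}.
\end{equation}
Here $\sigma>0$ is arbitrary, and the $\xi_\kk$ are independent and uniform on $[-1,1]$.
\end{ass}

A \emph{sample} is any function \eqref{random} with all $\xi_\kk\in[-1,1]$. Since $\Psi(R)/\ln R\to\infty$, all samples are smooth, and they tend to $\lambda_0$ in $C^\infty$ as $\sigma\to0$.

We will show that, at every sample, changing $\lambda$ moves the trace of any sum of eigenfunctions in many independent directions (Proposition \ref{P1}). A union bound then gives \eqref{S} almost surely (Proposition \ref{P2}).

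\subsubsection{Selection of Scales and Coordinates}

Fix $\eta\in(0,1)$. For a large integer $r$, define the large numbers $\Lambda$ and $K$ by $\Psi(\Lambda)=r^{1+\eta}$ and $\Psi(K)=r^{1+2\eta}$. As $r\to\infty$,
\begin{equation}\label{scales}
\ln r=o(\ln\Lambda),\quad\ln\Lambda=o(\ln K),\quad\ln K=r^{o(1)},\quad\Psi(K^3+3)=r^{1+2\eta+o(1)}.
\end{equation}
In particular, factors $r^{O(r)}$, $\Lambda^{O(r)}$ and $K^{O(1)}$ are all $K^{o(r)}$. From now on $r$ is large, and all estimates are uniform over samples and over unit vectors in $E_{3r^2}$. The Weyl bound gives $\dim E_{4r^2}\le Cr^d$.

Choose analytic coordinates $y\in\mathbb R^{d-1}$ on $\partial\Omega$, centered at $x_0$, such that the tangential gradient of $y_1$ has unit length. One may take for $y_1$ the signed geodesic distance to an analytic hypersurface of $\partial\Omega$, or arclength if $d=2$. Let $s$ be the distance to $\partial\Omega$. In the normal coordinates $(y,s)$ we have $\partial_\nn=-\partial_s$ and
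\[
\Delta=\partial_s^2+\sum_{i,j}g^{ij}(y,s)\partial_{y_i}\partial_{y_j}+\text{first-order terms},\qquad g^{11}(y,0)=1,
\]
with analytic coefficients. Fix $R_0>0$ so that this holds on a neighborhood of the half-ball of radius $4R_0$, with $\lambda_0$ analytic there and the flat face inside $\Gamma$.

For $R\ge\Lambda$ we have $\Psi(R)/\ln R\ge r^{1+\eta-o(1)}$. Splitting \eqref{random} at $|\kk|=\Lambda$ therefore bounds its derivatives of order $n=O(r)$ by $C(C\Lambda)^n$. An analytic change of coordinates costs at most a further factor $(Cr)^n$. Thus, for each fixed $C_0$, every coefficient $f$ of $\Delta+\lambda$ satisfies
\begin{equation}\label{coef}
|\partial^\alpha f|\le C\Lambda^{2|\alpha|},\qquad|\alpha|\le C_0r,
\end{equation}
on the half-ball. All fixed cutoff functions below are chosen with derivatives bounded by $C^{|\alpha|+1}\alpha!^2$.

\subsubsection{Sensitivity of the Boundary Traces}

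Lemmas \ref{L3}--\ref{L5} prepare the proof of Proposition \ref{P1}.

\begin{lemm}\label{L3}
Fix $C_0$. If $\mu_k\le3r^2$ and $|\alpha|\le C_0r$, then $|\partial^\alpha\phi_k|\le\Lambda^{O(r)}$ on the half-ball of radius $3R_0$.
\end{lemm}

\begin{proof}
Take $O(r)$ nested half-balls $B_l$ with radii between $4R_0$ and $3R_0$, decreasing in steps $c/r$. Put $Y_l=\max_{|\alpha|=l}\|\partial_y^\alpha\phi_k\|_{H^2(B_l)}$, so that $Y_0\le Cr^2$. Tangential derivatives preserve the Robin condition. The local $H^2$ estimate, the Leibniz rule and \eqref{coef} give
\[
Y_l\le Cr^4\sum_{n=1}^l(l\Lambda^2)^nY_{l-n}.
\]
Hence $Y_l\le\Lambda^{3(l+1)}$ by \eqref{scales}.

The equation expresses $\partial_s^2\phi_k$ through terms of order at most two that contain at most one normal derivative. Differentiate it and argue by induction on the number $n$ of normal derivatives. The same Leibniz estimate bounds the $L^2$ norm of a derivative of total order $l$ by $\Lambda^{3(l+1)+n}$. Sobolev embedding finishes the proof.
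\end{proof}

\begin{lemm}\label{L4}
There is an integer $C_1$ such that the following holds with $J=C_1r$. For every unit $\phi\in E_{3r^2}$ and every $m\le r^{d+1}$, there are points $y^1,\dots,y^m$ in $\{|y|<3R_0/2\}$, at mutual distances at least $\Lambda^{-O(1)}$, such that
\[
\max_{0\le j\le J}|(A^j\phi)(y^i,0)|\ge\Lambda^{-J},\qquad i=1,\dots,m.
\]
\end{lemm}

\begin{proof}
Let $\Gamma_0=\{|y|<R_0,\ s=0\}$. Push a compact part of $\Gamma_0$ outward to obtain a smooth domain $\widetilde\Omega\supset\Omega$, and take a ball $\widetilde\omega\Subset\widetilde\Omega\setminus\overline\Omega$. Extend $\lambda$ by zero, and extend $\phi$ with $H^1$ norm at most $Cr$.

By \cite{FGGP}, this initial state is driven to zero at time $\tau=1/r$ at cost $e^{Cr}$. Parabolic regularity bounds the controlled solution $z$ by $e^{Cr}$ in $L^2(0,\tau;H^2)$. On $\partial\Omega$, the function $g=\partial_\nn z+qz$ is supported in $\Gamma_0$ and has space-time $L^2$ norm at most $e^{Cr}$. Duality gives
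\[
e^{-3r}\le\langle e^{-\tau A}\phi,\phi\rangle=-\int_0^\tau\langle g[t],Te^{-(\tau-t)A}\phi\rangle_{\Gamma_0}\,dt.
\]
Hence $\|Te^{-tA}\phi\|_{\Gamma_0}\ge e^{-Cr}$ for some $t\le1/r$.

In the power series of $Te^{-tA}\phi$, the $j$th term has norm at most $Cr(3r)^j/j!$. For $C_1\ge3e^2$, the terms with $j>J$ sum to at most $Cre^{-J}$. So, if $C_1$ is large enough, there are $j\le J$ and $|y^0|<R_0$ with $|(A^j\phi)(y^0,0)|\ge e^{-J}$.

Restrict $A^j\phi$ to a boundary segment $I$ that starts at $y^0$ and is parallel to the $y_1$ axis. By Lemma \ref{L3}, we can choose $|I|=\Lambda^{-O(1)}$ so that the last term of \eqref{lagr}, with $n=J$, is at most $e^{-J}/2$. Place $mJ$ equally spaced points on $I$ and divide them into $m$ groups of $J$. By \eqref{lagr}, each group contains a point where
\[
|A^j\phi|\ge\frac{e^{-J}}{2J(mJ)^J}\ge\Lambda^{-J}.\qedhere
\]
\end{proof}

Put $D=11dJ$. Fix a cutoff $\vartheta(s)$ that equals one near $0$ and vanishes for $s\ge R_0$. For $|Z|<1$, write $\kappa=\sqrt{1-Z}$.

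\begin{lemm}\label{L5}
Let $\chi\in C_c^\infty(\{|y|<2R_0\})$ satisfy $|\partial^\alpha\chi|\le C\Lambda^{C_2|\alpha|}$ for $|\alpha|\le4D$, with a constant $C_2\ge3$. There are functions $p_l(y,\tau;Z)$, $0\le l<D$, that are polynomial in $\tau$, smooth in $y$ with support in $\operatorname{supp}\chi$, and holomorphic in $|Z|<1$, such that
\begin{equation}\label{pl}
p_0=\chi/\kappa,\qquad|p_l(y,0;Z)|\le\Lambda^{C_3l}\quad(l\ge1,\ |Z|\le1-1/r)
\end{equation}
for a constant $C_3$. Moreover, let $w\in[\frac1{2K},\frac1K]$, $z\in[-3r^2,3r^2]$ and $Z=w^2z$. Then
\[
V_z=\vartheta(s)\,e^{(\ii y_1-\kappa s)/w}\sum_{l<D}w^{l+1}p_l(y,s/w;Z)
\]
satisfies
\begin{gather}
\|(\Delta+\lambda+z)V_z\|+\|(\partial_\nn+q)V_z-\chi e^{\ii y_1/w}\|_{\partial\Omega}\le K^{-D+o(r)},\label{res}\\
\|\Pi_{3r^2}V_z\|\le K^{-D+o(r)},\qquad|\partial^\alpha V_z|\le K^{|\alpha|+o(r)}\quad(|\alpha|\le D).\label{orth}
\end{gather}
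\end{lemm}

\begin{proof}
Treat $Z$ as an independent parameter and put $\tau=s/w$. Conjugating $-w^2(\Delta+\lambda)-Z$ by the exponential replaces $w\partial_s$ by $\partial_\tau-\kappa$ and $w\partial_{y_1}$ by $\ii+w\partial_{y_1}$. Expand the coefficients in $s=w\tau$. Since $g^{11}(y,0)=1$, the resulting formal series is
\[
2\kappa\partial_\tau-\partial_\tau^2+\sum_{n\ge1}w^nP_n.
\]
Each $P_n$ has order at most two in $(y,\tau)$. Its coefficients are polynomials of degree at most $n$ in $\tau$, formed from Taylor coefficients in $s$ of order at most $n$. For $l\ge1$, define $p_l$ by
\[
(2\kappa\partial_\tau-\partial_\tau^2)p_l=-\sum_{n=1}^lP_np_{l-n},\qquad(\kappa-\partial_\tau)p_l=-qp_{l-1}\ \text{ at }\tau=0.
\]
On polynomials, $2\kappa-\partial_\tau$ has the inverse $\sum_{n\ge0}(2\kappa)^{-n-1}\partial_\tau^n$. The first equation thus determines $\partial_\tau p_l$, and the second determines $p_l(y,0;Z)$. By induction, $p_l$ has degree at most $2l$ and has the stated support and holomorphy.

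To bound $p_l$, use the norms
\[
\Big|\sum_nf_n(y)\tau^n\Big|_l=\sum_nn!\,r^n\max_{|\alpha|\le4D-2l}\Lambda^{-C_2|\alpha|}\sup|\partial_y^\alpha f_n|.
\]
Differentiation in $\tau$ has norm at most $1/r$, and integration from $0$ has norm at most $r$. Multiplication by $\tau$ has norm $O(r^2)$ on the degrees that occur. For $|Z|\le1-1/r$ we have $|\kappa|\ge r^{-1/2}$, so solving the two equations costs a factor $r^{O(1)}$. By \eqref{coef} and the Leibniz rule, $|P_np|_l\le\Lambda^{Cn}|p|_{l-n}$. Therefore
\[
|p_0|_0\le C\sqrt r,\qquad|p_l|_l\le\sum_{n=1}^l\Lambda^{Cn}|p_{l-n}|_{l-n}.
\]
It follows that $|p_l|_l\le\Lambda^{C_3l}$ for $l\ge1$, which gives \eqref{pl}.

Now let $Z=w^2z$. Then $\kappa\ge\frac12$, and $e^{-\kappa\tau}\tau^n\le r^{O(r)}$ for $n=O(r)$. The recursion cancels all powers of $w$ below $w^D$ when the conjugated operator is applied to $\sum_lw^lp_l$. Taylor's formula and \eqref{coef} bound what remains, multiplied by $e^{-\kappa\tau}$, by $w^D\Lambda^{O(r)}$. The boundary residual has modulus $|qw^Dp_{D-1}|$. Terms containing derivatives of $\vartheta$ carry a factor $e^{-cK}$ and are negligible. This proves \eqref{res}.

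The derivative bounds in \eqref{orth} follow from the bounds on $|p_l|_l$. Finally, integrate by parts $D$ times in $y_1$ and use Lemma \ref{L3}. This gives $|\langle V_z,\phi_k\rangle|\le w^D\Lambda^{O(r)}$ for $\mu_k\le3r^2$, which is the remaining bound.
\end{proof}

Let $\mathcal H=\operatorname{span}\{e_\kk:|\kk|\le K^3\}$, with the norm of $L^2(Q)$. Then $\dim\mathcal H=K^{O(1)}$, and $\|f\|_\infty\le K^{O(1)}\|f\|_Q$ on $\mathcal H$. By the Weyl bound, for every sample there is a $\nu\in[2r^2,3r^2]$ at distance at least $r^{-d}$ from the spectrum of $A$. For such a $\nu$ and $\phi=\sum_ka_k\phi_k\in E_\nu$, define
\[
\mathcal L_\phi f=T\sum_ka_k(A-\mu_k)^{-1}(I-\Pi_\nu)(f\phi_k).
\]
As we shall see, this is the first variation of the trace of $\phi$ when $f$ is added to $\lambda$.

\begin{prop}\label{P1}
For every sample, every unit $\phi\in E_\nu$ and every $m\le r^{d+1}$, there are real functions $g_1,\dots,g_m$ with $\|g_i\|_\Gamma\le1$ such that the map
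\[
\mathcal M:\mathcal H\to\mathbb R^m,\qquad(\mathcal Mf)_i=\langle\mathcal L_\phi f,g_i\rangle_\Gamma,
\]
has $m$ singular values that are all at least $K^{-D}$.
\end{prop}

\begin{proof}
Take the points $y^i$ of Lemma \ref{L4}. Rescaling a fixed cutoff by $\Lambda^{-O(1)}$ gives functions $\chi_i$ with disjoint supports, $\chi_i(y^i)=1$ and $\|\chi_i\|_\Gamma\le1$. Lemma \ref{L5} applies to each of them.

\emph{Step 1: choice of a frequency at each point.} Fix $i$, and use the $p_l$ associated with $\chi_i$. The function
\[
S(w)=\sum_ka_k\phi_k(y^i,0)\sum_{l<D}w^lp_l(y^i,0;w^2\mu_k)
\]
is holomorphic and bounded by $\Lambda^{O(r)}$ for $|w|\le1/(2r)$. Put $c_n=(A^n\phi)(y^i,0)$, and let $\pi_{l,n}$ be the coefficient of $Z^n$ in $p_l(y^i,0;Z)$. For $j\le J$, the coefficient of $w^{2j}$ in $S$ is
\[
S_{2j}=\sum_{n=0}^j\pi_{2(j-n),n}\,c_n.
\]
Since $p_0(y^i,0;Z)=(1-Z)^{-1/2}$, we have $\pi_{0,j}=4^{-j}\binom{2j}j\ge1/(2j+1)$. Cauchy's estimate on $|Z|=1-1/r$ gives $|\pi_{l,n}|\le C\Lambda^{C_3l}$ for $l\ge1$ and $n\le J$, because $(1-1/r)^{-J}$ is bounded.

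Choose $j\le J$ to maximize $|c_j|\Lambda^{-(2C_3+1)j}$. By Lemma \ref{L4}, $|c_j|\ge\Lambda^{-O(r)}$. By maximality, $|c_n|\le\Lambda^{-(2C_3+1)(j-n)}|c_j|$ for $n<j$. Hence
\[
|S_{2j}|\ge\Big(\frac1{2J+1}-\frac C\Lambda\Big)|c_j|\ge\Lambda^{-O(r)}.
\]
A polynomial of degree $n\ge1$ bounded by one on $[\frac12,1]$ has coefficients at most $C^n$. So the Taylor polynomial of $S$ of degree $3J$ has modulus at least $K^{-2J-o(r)}$ at some $w_i\in[\frac1{2K},\frac1K]$. It differs from $S$ there by at most $K^{-3J+o(r)}$. Consequently $w_i|S(w_i)|\ge K^{-3J}$.

\emph{Step 2: a formula for $\mathcal M$.} Let $V_z^i$ be the function of Lemma \ref{L5} for $\chi_i$ and $w_i$. Put
\[
g_i=\operatorname{Re}\big(\zeta_i\chi_ie^{\ii y_1/w_i}\big),\qquad F_i=\sum_ka_k\phi_k\operatorname{Re}\big(\zeta_iV_{\mu_k}^i\big).
\]
By Step 1, we can choose $\zeta_i\in\mathbb C$ with $|\zeta_i|=1$ so that $F_i(y^i,0)\ge K^{-3J}$. The $F_i$ have disjoint supports. By Lemma \ref{L3} and \eqref{orth}, $|\partial^\alpha F_i|\le K^{|\alpha|+o(r)}$ for $|\alpha|\le D$.

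For $f\in\mathcal H$, the function $\psi=(A-\mu_k)^{-1}(I-\Pi_\nu)(f\phi_k)$ satisfies the homogeneous Robin condition, and $\|\psi\|_{H^1}\le K^{O(1)}\|f\|_Q$. Green's identity with $V=\operatorname{Re}(\zeta_iV_{\mu_k}^i)$ reads
\[
\int_{\partial\Omega}\psi\,(\partial_\nn+q)V=\langle(I-\Pi_\nu)(f\phi_k),V\rangle+\langle\psi,(\Delta+\lambda+\mu_k)V\rangle.
\]
Multiply by $a_k$, sum over $k$, and use \eqref{res},\eqref{orth}. We obtain
\begin{equation}\label{pair}
|(\mathcal Mf)_i-\langle f,F_i\rangle|\le K^{-D+o(r)}\|f\|_Q.
\end{equation}

\emph{Step 3: independent perturbations.} Apply \eqref{lagr} to $s\mapsto F_i(y^i,s)$ on $[0,2K^{-2}]$, with $4J$ equally spaced nodes in $[K^{-2},2K^{-2}]$. The remainder is at most $K^{-4J+o(r)}$. Hence $|F_i|\ge K^{-3J-o(r)}$ at one of the nodes. By the gradient bound, $|F_i|\ge K^{-4J}$ on the ball of radius $K^{-5J}$ around that node.

Let $f_i=\vartheta_1(K^2s)F_i$, where $\vartheta_1\ge0$ is a fixed cutoff that vanishes near $0$ and equals one on $[\frac12,\infty)$. Then $f_i\in C_c^\infty(\Omega)$, and
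\[
\langle f_i,F_i\rangle\ge cK^{-(8+5d)J}\ge K^{-10dJ},\qquad\langle f_i,F_{i'}\rangle=0\quad(i\ne i').
\]
The Cartesian derivatives of $f_i$ of order $D$ are at most $K^{2D+o(r)}$. Its orthogonal projection $\widetilde f_i$ onto $\mathcal H$ therefore satisfies
\[
\|f_i-\widetilde f_i\|_Q\le K^{-D+o(r)},\qquad\|\widetilde f_i\|_Q\le K^{o(r)}.
\]
By \eqref{pair}, the $m\times m$ matrix with columns $\mathcal M\widetilde f_i$ is a diagonal matrix with entries at least $K^{-10dJ}$, plus an error of norm at most $K^{-11dJ+o(r)}$. The map $\beta\mapsto\sum_i\beta_i\widetilde f_i$ has norm at most $K^{o(r)}$. So the $m$ singular values of $\mathcal M$ are at least $K^{-10dJ-o(r)}\ge K^{-D}$.
\end{proof}

\subsubsection{The Update Law}

\begin{prop}\label{P2}
Under Assumption \ref{A2}, property \eqref{S} holds with probability one.
\end{prop}

\begin{proof}
Put $\varepsilon=\exp(-r^{1+3\eta})$. By \eqref{scales}, factors $K^{O(r)}$ are $\varepsilon^{-o(1)}$. Let $\mathcal B_r$ be the event that some unit $\psi\in E_{r^2}$ has $\|T\psi\|_\Gamma\le\varepsilon^2$. This event is closed under uniform convergence of samples, and hence measurable. We claim that $\mathbb P(\mathcal B_r)\le\varepsilon$ for large $r$.

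\emph{Step 1: localization and linearization.} Condition on all $\xi_\kk$ with $|\kk|>K^3$. By \eqref{scales}, each remaining coefficient in \eqref{random} ranges over an interval longer than $\varepsilon$. Divide each such interval into equal pieces of length between $\varepsilon$ and $2\varepsilon$, and condition on the resulting box. Then $\lambda=\lambda_*+f$. Here $\lambda_*$ is the sample at the center of the box, and $f\in\mathcal H$ has independent uniform coordinates with $\|f\|_\infty\le\varepsilon^{1-o(1)}$.

In the rest of this step and the next, $A$, $\nu$, $E_\nu$ and $\mathcal L_\phi$ refer to $\lambda_*$. Put $n=\dim E_\nu$, so that $1\le n\le Cr^d$. Let $\Pi(f)$ be the spectral projector of $A-f$ onto the eigenvalues below $\nu$. Write it as a Riesz integral over a contour of length $r^{O(1)}$ at distance at least $r^{-d}$ from the spectrum of $A$. On this contour the resolvent of $A$ has norm $r^{O(1)}$ from $L^2$ to $H^1$.

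The Neumann series gives $\|\Pi(f)-\Pi_\nu\|<1$, so $\Pi(f)$ maps $E_\nu$ onto its whole range. Evaluating the residues of the linear term gives
\begin{equation}\label{lin}
\|T\Pi(f)\phi-T\phi-\mathcal L_\phi f\|_\Gamma\le r^{O(1)}\|f\|_\infty^2\le\varepsilon^{2-o(1)}
\end{equation}
for all unit $\phi\in E_\nu$.

\emph{Step 2: the union bound.} Fix an $\varepsilon^2$-net of the unit sphere of $E_\nu$ with at most $(3\varepsilon^{-2})^n$ points. On $\mathcal B_r$, some unit $\phi\in E_\nu$ has $\|T\Pi(f)\phi\|_\Gamma\le\varepsilon^2$. Since $\|T\Pi(f)\|\le Cr$, it follows from \eqref{lin} that some net point $\phi$ satisfies
\begin{equation}\label{small}
\|T\phi+\mathcal L_\phi f\|_\Gamma\le\varepsilon^{2-o(1)}.
\end{equation}

Fix a net point and apply Proposition \ref{P1} with $m=4n$. Inequality \eqref{small} confines $\mathcal Mf$ to a fixed cube of side $\varepsilon^{2-o(1)}$ in $\mathbb R^m$. By the Cauchy--Binet formula, the matrix of $\mathcal M$ in the basis $(e_\kk)$ has an $m\times m$ minor of modulus at least
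\[
K^{-Dm}(\dim\mathcal H)^{-m/2}=\varepsilon^{o(1)m}.
\]
Condition on the coordinates of $f$ outside this minor. The other $m$ coordinates have joint density at most $\varepsilon^{-m}$. Hence \eqref{small} has probability at most $\varepsilon^{(1-o(1))m}$.

Summing over the net bounds the conditional probability of $\mathcal B_r$ by $3^n\varepsilon^{(2-o(1))n}\le\varepsilon$. This is uniform in the conditioning, so the claim follows.

\emph{Step 3: conclusion.} By the Borel--Cantelli lemma, almost surely
\[
\|\psi\|\le\exp(2r^{1+3\eta})\|T\psi\|_\Gamma,\qquad\psi\in E_{r^2},
\]
for all large $r$. The spaces $E_\nu$ are nested, so \eqref{S} follows for $\theta>(1+3\eta)/2$. Let $\eta\to0$ along a sequence.
\end{proof}

\begin{thme}[The sharp update law]\label{T3}
Consider the plant \eqref{pde},\eqref{bc} with $d\ge2$ under Assumption \ref{A2}. With probability one, the following hold simultaneously for all $\Phi$ satisfying Assumption \ref{A1} and all $h>0$.
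\begin{enumerate}
\item[R1:] Every nonzero Zeno-free trajectory satisfying \eqref{barrier} has $N(t)\ge(1-o(1))\ln\ln\Phi(t)/\ln(2/\gamma)$.
\item[R2:] A linear controller with a fixed schedule, measuring only $u|_\Gamma$ at one instant, enforces the barrier with
\[
N(t)=(1+o(1))\,\frac{\ln\ln\Phi(t)}{\ln(2/\gamma)}.
\]
\item[R3:] Let $\Phi(t)=\exp(b^{t/h})$. If $1<b<2$, the barrier can be enforced with updates at multiples of $h$. If $b>2$, no nonzero trajectory with $N(t)\le t/h+o(t)$ satisfies \eqref{barrier}.
\end{enumerate}
\end{thme}

\begin{proof}
Statement R1 is Theorem \ref{T1}. Statement R2 follows from Proposition \ref{P2} and Theorem \ref{T2}, and the event on which \eqref{S} holds does not depend on $\Phi$.

The barrier in R3 has $\gamma=1$ and satisfies $\Phi(t+h)=\Phi(t)^b$. For $b<2$, apply R1 of Theorem \ref{T2} with $t_1$ and $t_2$ multiples of $h$. For $b>2$, Theorem \ref{T1} gives $\liminf N(t)/t\ge(\log_2b)/h>1/h$.
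\end{proof}

\begin{rmk}
Replace the boundary input by a source $\mathbf 1_OU$ in \eqref{pde}, where $O\subset\Omega$ is nonempty and open and $\Omega\setminus\overline O\ne\emptyset$. Then the same law holds for \emph{every} smooth $\lambda$, with no analyticity or randomness. Indeed, $T$ becomes the restriction to $O$, and \eqref{S} follows from \eqref{interior}. The proofs of Theorems \ref{T1} and \ref{T2} are unchanged once $\omega_0$ is chosen outside $\overline O$.
\end{rmk}

\begin{rmk}
Exponential barriers are excluded because, for an exact model satisfying \eqref{S}, they need only two updates. One input of the form \eqref{law} annihilates $\Pi_\nu u$. Switching the input off then gives decay at the rate $\nu$, which is arbitrary.
\end{rmk}

\section{Examples}

The table evaluates Theorem \ref{T3} for several barriers.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
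\hline
Barrier $e^{-\Phi(t)}$&$\gamma$&Minimal $N(t)$, up to a factor $1+o(1)$\\\hline
$\exp(-t^p)$, $p>1$&$1-1/p$&$\ln\ln t\,/\ln\frac{2p}{p-1}$\\
$\exp(-t^2)$&$1/2$&$\log_4\ln t$\\
$\exp(-e^t)$&$1$&$\log_2t$\\
$\exp(-\exp(2^t))$&$1$&$t$\\\hline
\end{tabular}
\end{center}

Statement R2 of Theorem \ref{T3} cannot hold for every reaction coefficient. Let $\Omega$ be a ball, let $\lambda$ be constant, and fix a schedule independent of the initial condition. The radial part of $u$ is driven only by the numbers $\int_\Gamma U_j$. At time $t$, its forced response therefore lies in a space of dimension at most $N(t)+1$.

Choose a nonzero $u[0]$ in the span of the first $N(t)+2$ radial eigenfunctions so that $e^{-tA}u[0]$ is orthogonal to that space. The $n$th radial eigenvalue is $O(n^2)$, so
\[
\|u[t]\|\ge e^{-C(N(t)+2)^2t}\|u[0]\|.
\]
Enforcing the barrier on a fixed schedule thus requires $N(t)\ge c\sqrt{\Phi(t)/t}$ for large $t$. The same dimension count applies to the one-dimensional plant of \cite{RDCK}.

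For the Gaussian barrier, a fixed schedule on the ball needs at least $c\sqrt t$ updates. After almost every perturbation \eqref{random}, however small $\sigma$ is, $(1+o(1))\log_4\ln t$ updates are necessary and sufficient.

\section{Conclusions}

For exactly known, undisturbed reaction-diffusion PDEs in dimension at least two, a barrier satisfying Assumption \ref{A1} requires at least $(1-o(1))\ln\ln\Phi(t)/\ln(2/\gamma)$ updates along every nonzero trajectory. With boundary actuation, this count is attained almost surely under Assumption \ref{A2}. With in-domain actuation on a set that is not dense, it is attained for every smooth reaction coefficient. In both cases a fixed schedule is optimal to leading order.

These results describe a limit of performance. We have not bounded the overshoot $M$, and the design is not claimed to tolerate noise, model errors or limited spatial resolution of the actuator. The optimal count under such constraints remains open, as does the count for boundary-actuated plants with a constant reaction coefficient on general analytic domains.

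\end{document}
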